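# A CHOLESKY UPDATE WHOSE ORDER OF CONVERGENCE IS SET BY THE GRAPH OF THE FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a direct update of a Cholesky factor with an arbitrary, known sparsity pattern. Suppose that at the minimizer the Hessian is positive definite, satisfies a Hölder condition with known exponent $p$, and has a factor with this pattern. In exact arithmetic, with one gradient per iteration, the method converges locally with Q-order equal to the positive root of $t^{m+1}=t^m+p$. Here $m$ depends only on the graph of the factor and is at most its degeneracy plus one, even when the Hessian is full. The factors converge too, and a safeguard makes the method global for uniformly convex functions. A variant with more gradients per iteration needs sparsity only in the diagonal blocks of the factor.

Keywords: Unconstrained Optimization, Sparse Cholesky Factor, Order of Convergence

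## ABSTRAK

Makalah ini menyajikan penyesuaian langsung faktor Cholesky dengan pola nol sebarang yang diketahui. Jika matriks Hessian di titik minimum definit positif, memenuhi syarat Hölder dengan eksponen yang diketahui, dan faktornya mempunyai pola tersebut, maka dalam aritmetika eksak orde kekonvergenan lokal hanya bergantung pada graf faktor dan eksponen itu, sekalipun matriks Hessian penuh.

Kata Kunci: Optimasi Tak Berkendala, Faktor Cholesky, Orde Kekonvergenan

## INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$ and a local minimizer $x^*$. We work under two conditions, made precise in Assumptions I and II:

1. The Hessian $H$ at $x^*$ is positive definite, and a Hölder condition of exponent $p>0$ holds there.
2. The Cholesky factor $L^*$ of $H$ vanishes outside a given pattern $P$. This is no restriction if $P$ is the whole lower triangle.

Following Hart (1990), Mahmood proposed to correct a triangular factor $L_k$ directly. His Theorem 2 asserts local convergence, at a linear rate. His Corollary 3 asserts superlinear convergence if a subsequence of $L_k$ tends to $L^*$. His formula (12) divides by the last component of the step, which can vanish arbitrarily near the solution: take $f=\|x\|^2/2$, $x_0=(t,0,\dots,0)$ and $L_0=\operatorname{diag}(1+t,1,\dots,1)$. We therefore change the update and use none of his proofs.

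Direct updates of factorizations go back to Dennis and Marwil (1982), who obtain superlinear convergence with restarts, and to Johnson and Austria (1983). For full Hessians, the known orders of secant methods tend to one as $n$ grows. The sequential secant method has the order given by $t^{n+1}=t^n+1$ if its points stay in general position (Ortega and Rheinboldt, 1970). Kumada, Marumo and Takeda (2027) obtain globally the order given by $t^n=t^{n-1}+1$, for a BFGS method that uses exact generalized eigenvectors of the Hessian.

The dependence on $n$ can be removed when the *Hessian* is sparse (Powell and Toint, 1979; Li, 1993). Musco and Ramesh (2026) show that degeneracy governs the number of products needed to recover a sparse matrix. A sparse factor is a different matter, since one full column of $L^*$ can make $H$ full. The closest work on factors is that of Schäfer and Owhadi (2024). They recover columns with disjoint supports together and subtract those already found. Such a grouping needs $n$ groups if one row is full.

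We prove the following results, in exact arithmetic and with $P$ and $p$ known.

* A factor with pattern $P$ and known bounds can be recovered from exactly as many fixed products as a symmetric matrix with the same graph. Thus fill costs no extra products (Theorem 1). Call this number $m$.
* Locally, one gradient per iteration gives Q-order $\tau$, where $\tau^{m+1}=\tau^m+p$. The starting factor need not be near $L^*$, and $L_k\to L^*$ is a conclusion instead of a hypothesis (Theorem 2).
* For uniformly convex $f$, the same order is reached from any starting point (Theorem 3).
* If only $q$ diagonal blocks of $L^*$ are sparse, with known bounds, then $(m+1)(2^q-1)$ gradients give a local step of order $1+p$ (Theorem 4).

To define $m$, let a *pattern* $P$ be a set of $N$ positions $(i,j)$, $i\ge j$, containing the diagonal. Its graph has an edge for each off-diagonal position. Let $\mathcal S$ be the space of symmetric matrices whose lower triangle vanishes outside $P$. Call $V\in\mathbb R^{n\times m}$ a *probing matrix* if $Z\mapsto ZV$ is injective on $\mathcal S$. There is then a linear map $R:\mathbb R^{n\times m}\to\mathcal S$ with

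$$R(ZV)=Z\qquad(Z\in\mathcal S).\tag{1}$$

Let $m(P)$ be the least possible number of columns. The *degeneracy* $d$ is the least number such that, in some ordering, every vertex has at most $d$ later neighbours. This ordering need not be that of the factorization. The next lemma is the familiar substitution argument of Powell and Toint (1979), with Vandermonde directions.

**Lemma 1**

There is a probing matrix with $m=d+1$ columns for which, after preprocessing, $R$ costs $O(mN)$ operations.

**Proof**

Let row $i$ of $V$ be $(1,i,\dots,i^d)$, and process the rows of $ZV$ in the above ordering. In row $i$, the entries $z_{ij}$ belonging to earlier vertices are known by symmetry. The other $n_i\le d+1$ entries follow from the first $n_i$ components of the row, by a nonsingular Vandermonde system. This procedure is linear. With the small inverses stored, it costs $O(mN+\sum n_i^2)=O(mN)$, because $\sum n_i=N$. ∎

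## THE CHOLESKY UPDATE

Fix a probing matrix $V$ with $m$ nonzero columns, for instance with $m=m(P)$. Scale each column to length $m^{-1/2}$, so that $\|V\|_2\le1$. Fix $R$ satisfying (1), and $r\ge1$ with $\|R(X)\|_F\le r\|X\|_F$ for all $X$.

We store the factor without square roots. For $A\in\mathcal S$ with positive diagonal, write $A=\Delta+T+T^T$, with $\Delta$ diagonal and $T$ strictly lower triangular. Put

$$L(A)=(\Delta+T)\Delta^{-1/2},\qquad B(A)=L(A)L(A)^T=A+\Phi(A),\qquad \Phi(A)=T\Delta^{-1}T^T.\tag{2}$$

Every factor with pattern $P$ and positive diagonal is $L(A)$ for exactly one $A$, given by $a_{ij}=l_{ij}l_{jj}$ for $i\ge j$.

For $\beta\ge1$, define the box

$$\mathcal K=\{A\in\mathcal S:\ \beta^{-1}\le a_{jj}\le\beta,\ |a_{ij}|\le\beta\ \text{ for all } i,j\}.$$

Let $\Pi$ clip each entry to its interval.

Give each index a level. Set $h_i=0$ if row $i$ of $P$ has no off-diagonal position, and otherwise set $h_i=1+\max\{h_j:(i,j)\in P,\ j<i\}$. Let

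$$h=\max_i h_i,\qquad \varepsilon=\frac1{12rn\beta^2},\qquad D=\operatorname{diag}(\varepsilon^{h_1},\dots,\varepsilon^{h_n}).$$

Let the columns of $S,Y\in\mathbb R^{n\times m}$ be steps and the corresponding gradient differences. The **update** is

$$A^+=\Pi\Big(A+D^{-1}R\big(D(Y-B(A)S)\big)D^{-1}\Big).\tag{3}$$

Since $A^+\in\mathcal K$, the new factor has pattern $P$, and $B(A^+)$ is symmetric positive definite. The secant equations are not imposed exactly. The matrix $B(A)$ is never formed, so with Lemma 1 an update costs $O(mN)$ operations.

Two ingredients are borrowed. Scaling a triangular matrix to make it nearly diagonal is a textbook device (Ortega and Rheinboldt, 1970). Fixed-point iterations for incomplete factors of a known matrix were used by Chow and Patel (2015). The new point is that the scaled probes $DV$ make the fill $\Phi$ a small perturbation of the linear problem (1).

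**The algorithm**

Let $x_0$ satisfy $0<\rho<1$, where $\rho=\|g(x_0)\|$. Take $\beta=\max\{\beta_0,\log(1/\rho)\}$, with any fixed $\beta_0\ge1$. For $k\ge1$, let $u_k$ be the column of $DV$ whose number is congruent to $k$ modulo $m$. Let $\tau>1$ solve

$$\tau^{m+1}=\tau^m+p.$$

Set $\delta_k=\rho$ for $k<0$. For $k\ge0$, use one of two schedules:

* **(a)** $\delta_k=\rho^{(1+\tau^k)/2}$ and $J_k=\lceil p\log_2(1/\delta_{k-m})\rceil$.
* **(b)** $\delta_k=\rho^{1+kp/2}\,2^{-k(k-1)/2}$, with $J_0=\lceil p\log_2(1/\rho)\rceil$ and $J_k=1$ for $k\ge1$.

Start with any $A\in\mathcal K$, with $S=DV$, and with the matrix $Y$ whose $j$-th column is $(g(x_0+\rho u_j)-g(x_0))/\rho$. For $k=0,1,\dots$ do the following.

1. If $k\ge2$, replace the columns of $S$ and $Y$ numbered $k-1$ modulo $m$ by
$$\frac{x_{k-1}-x_k}{\delta_{k-1}}\qquad\text{and}\qquad\frac{g(x_{k-1})-g(x_k)}{\delta_{k-1}}.$$
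2. Apply (3) $J_k$ times. Call the result $A_k$, and put $L_k=L(A_k)$.
3. By two triangular solves, compute
$$z_{k+1}=x_k-(L_kL_k^T)^{-1}g(x_k),\qquad x_{k+1}=z_{k+1}+\delta_{k+1}u_{k+1}.$$

After the start, each iteration evaluates one gradient. Cyclic replacement of columns is used by Polak (1974) and Li (1993), with additional evaluations. Perturbing the iterates to control the directions of the steps is also an old idea in secant methods.

## THE CONVERGENCE OF THE UPDATE

**Assumption I**

There are a symmetric positive definite $H$ and constants $K,p>0$ such that, for all $x$ near $x^*$,

$$\|g(x)-H(x-x^*)\|\le K\|x-x^*\|^{1+p}.\tag{4}$$

**Assumption II**

The Cholesky factor $L^*$ of $H$ vanishes outside $P$. We write $L^*=L(A^*)$.

Mahmood's two assumptions imply (4), by integrating the Hessian from $x^*$ to $x$. They imply Assumption II with the full pattern.

**Definition 1**

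For $X\in\mathbb R^{n\times n}$, let $\|X\|_D=\|DXD\|_F$.

Clearly $\varepsilon^{2h}\|X\|_F\le\|X\|_D\le\|X\|_F$. In this norm $\mathcal K$ has diameter at most $2n\beta$, and $\Pi$ is nonexpansive because it acts entry by entry.

**Lemma 2**

For all $A,A'\in\mathcal K$,

$$\|\Phi(A)-\Phi(A')\|_D\le\frac1{4r}\|A-A'\|_D,\qquad \|B(A)-B(A')\|_D\le\frac54\|A-A'\|_D .$$

**Proof**

Let $A\in\mathcal K$ and $W=DT\Delta^{-1}D^{-1}$. A nonzero entry of $W$ equals $\varepsilon^{h_i-h_j}a_{ij}/a_{jj}$, with $h_i-h_j\ge1$. Hence $\|W\|_2\le n\varepsilon\beta^2=1/(12r)$.

The derivative $\dot\Phi$ of $\Phi$ at $A$, in the direction $Z=\dot\Delta+\dot T+\dot T^T\in\mathcal S$, satisfies

$$D\dot\Phi D=(D\dot TD)W^T+W(D\dot TD)^T-W(D\dot\Delta D)W^T.$$

Both $D\dot TD$ and $D\dot\Delta D$ have Frobenius norm at most $\|Z\|_D$. Therefore

$$\|\dot\Phi\|_D\le(2\|W\|_2+\|W\|_2^2)\|Z\|_D\le\frac1{4r}\|Z\|_D .$$

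The box is convex, so integration along a segment gives the first inequality. The second follows from (2). ∎

**Theorem 1**

(i) Let $H=B(A^*)$ with $A^*\in\mathcal K$, and suppose that

$$\|D^{-1}S-V\|_2\le\frac1{5r}.\tag{5}$$

Then, for every $A\in\mathcal K$ and every $Y$,

$$\|A^+-A^*\|_D\le\tfrac12\|A-A^*\|_D+r\|Y-HS\|_F.\tag{6}$$

In particular, the $m$ products $HDV$ determine $A^*$ within $\mathcal K$. With these data, repeated updates converge to $A^*$ from every point of $\mathcal K$.

(ii) If a matrix $S$ has fewer than $m(P)$ columns, there are distinct factors $L_+,L_-$ with pattern $P$, arbitrarily near $I$, such that $L_+L_+^TS=L_-L_-^TS$.

**Proof**

(i) Write $B=B(A)$, and let $\tilde A$ be the argument of $\Pi$ in (3). By (2),

$$\begin{aligned}D(Y-BS)={}&D(A^*-A)D\,V+D(\Phi(A^*)-\Phi(A))D\,V\\&+D(H-B)D\,(D^{-1}S-V)+D(Y-HS).\end{aligned}$$

Since $D(A^*-A)D\in\mathcal S$, the map $R$ sends the first term to $D(A^*-A)D$. Thus $D(\tilde A-A^*)D$ is the image under $R$ of the other three terms. Lemma 2 and (5) give

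$$\|\tilde A-A^*\|_D\le r\Big(\frac1{4r}+\frac54\cdot\frac1{5r}\Big)\|A-A^*\|_D+r\|Y-HS\|_F .$$

As $\Pi$ is nonexpansive and fixes $A^*$, this proves (6).

(ii) There is a nonzero $Z\in\mathcal S$ with $ZS=0$. Write $Z=F+F^T$ with $F$ lower triangular, and put $L_\pm=I\pm tF$ for small $t>0$. Then $L_+L_+^T-L_-L_-^T=2tZ$. ∎

Under the hypotheses of (i), $J$ updates with the same data therefore give a matrix $A$ with

$$\|A-A^*\|_D\le2n\beta\,2^{-J}+2r\|Y-HS\|_F.\tag{7}$$

Put $\gamma_k=\delta_{k-m}^p$ for schedule (a), and $\gamma_k=\rho^p2^{-k}$ for schedule (b). Let $\sigma=\frac12\min\{\tau-1,p\}$.

**Lemma 3**

If $\rho$ is small enough, then for all $k\ge0$,

$$\delta_{k+1}\le\rho^\sigma\delta_k,\qquad\gamma_k\delta_k\le\rho^{p/2}\delta_{k+1},\qquad\delta_k^p\le\gamma_k\le\rho^p.$$

For schedule (b), also $\delta_j^p\le4^{-j}\rho^p$ for every integer $j$.

**Proof**

For (a), $\delta_{k+1}/\delta_k=\rho^{\tau^k(\tau-1)/2}$, which gives the first and third claims. The bound $\delta_j\le\rho^{(1+\tau^j)/2}$ holds for negative $j$ too. Together with $\tau^k+p\tau^{k-m}=\tau^{k+1}$, it gives the second claim.

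For (b), $\delta_{k+1}/\delta_k=\rho^{p/2}2^{-k}$, which gives the first two claims. The others hold once $\rho^{p^2/2}\le1/4$. ∎

From now on, $e_k=\|x_k-x^*\|$ and $\eta=\varepsilon^h/(15r\sqrt m)$. Note that $15\eta\le\|u_k\|\le1$.

**Theorem 2**

Let Assumptions I and II hold. For every $x_0\ne x^*$ close enough to $x^*$, and every starting matrix in $\mathcal K$, the algorithm is well defined and

$$\|z_k-x^*\|\le\tfrac14\eta\delta_k\qquad(k\ge1).\tag{8}$$

Moreover, $x_k\to x^*$ and $L_k\to L^*$. With a constant $c$ independent of $k$:

* Schedule (a) gives $e_{k+1}\le c\,e_k^{\tau}$ and $\|L_k-L^*\|_F\le c\,\delta_{k-m}^p$.
* Schedule (b), which makes one update per iteration after the start, gives $e_{k+1}\le2^{-k}e_k$ and $\|L_k-L^*\|_F\le c\,2^{-k}$.

**Proof**

Let $C$ denote quantities bounded by a polynomial in $\beta$ that does not depend on $x_0$, on the starting matrix or on $k$. Examples are $\varepsilon^{-2h}$ and $1/\eta$. By the choice of $\beta$, we have $C\rho^s\to0$ as $\rho\to0$, for every fixed $s>0$.

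By (4), $e_0\le C\rho$ and $\rho\le 2\|H\|_2e_0$ near $x^*$. We may thus assume that $\rho$ is as small as needed. In particular, $A^*\in\mathcal K$ and $\rho^\sigma\le\eta$.

We prove (8) by induction. Let $k\ge0$, and assume (8) for the indices $1,\dots,k$. Since $x_j-x^*=\delta_ju_j+(z_j-x^*)$,

$$14\eta\delta_j\le e_j\le2\delta_j\qquad(1\le j\le k).\tag{9}$$

Hence all points used so far lie where (4) holds.

*The data.* At iteration $k$, a column of $S$ is either a starting column, which is possible only for $k\le m$, or is $(x_j-x_{j+1})/\delta_j$ with $\max\{1,k-m\}\le j\le k-1$. In the latter case,

$$\Big\|\frac{x_j-x_{j+1}}{\delta_j}-u_j\Big\|\le\eta+\frac{2\delta_{j+1}}{\delta_j}\le3\eta .$$

So $\|D^{-1}S-V\|_2\le3\eta\sqrt m\,\varepsilon^{-h}=1/(5r)$, which is (5).

Each column of $Y-HS$ is a difference of two remainders from (4), divided by $\delta_j$. Both remainders are taken at points within $C\delta_j$ of $x^*$, where $j=0$ for a starting column. Therefore

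$$\|Y-HS\|_F\le C\delta_{k-m}^p.\tag{10}$$

The same reasoning applies at every earlier iteration.

*The factor.* Put $E_i=\|A_i-A^*\|_D$. For schedule (a), (7) and (10) give $E_k\le C\gamma_k$. For schedule (b), they give $E_0\le C\rho^p$, while (6), (10) and Lemma 3 give

$$2^iE_i\le2^{i-1}E_{i-1}+C2^{-i}\rho^p\qquad(1\le i\le k).$$

Summing, we again get $E_k\le C\gamma_k$.

The map $A\mapsto L(A)$ has a Lipschitz constant of type $C$ on $\mathcal K$. With $B_k=L_kL_k^T$, this and Lemma 2 yield

$$\|L_k-L^*\|_F+\|B_k-H\|_F\le C\gamma_k\le C\rho^p.\tag{11}$$

In particular, $\|B_k^{-1}\|_2\le2\|H^{-1}\|_2$ for small $\rho$.

*The step.* We have

$$z_{k+1}-x^*=B_k^{-1}\big[(B_k-H)(x_k-x^*)-\big(g(x_k)-H(x_k-x^*)\big)\big].$$

By (4), (11) and Lemma 3,

$$\|z_{k+1}-x^*\|\le C(\gamma_k\delta_k+\delta_k^{1+p})\le C\rho^{p/2}\delta_{k+1}\le\tfrac14\eta\delta_{k+1}.$$

The induction hypothesis contains no constant $C$, so the required smallness of $\rho$ does not depend on $k$. This proves (8), (9) and (11) for all $k$.

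*The rates.* For (a), $\delta_{k+1}=\rho^{(1-\tau)/2}\delta_k^\tau$, and (9) gives $e_{k+1}\le ce_k^\tau$. For (b) and $k\ge1$, (9) gives

$$\frac{e_{k+1}}{e_k}\le\frac{\rho^{p/2}2^{-k}}{7\eta}\le2^{-k}.$$

Finally, $e_1\le2\rho^{1+p/2}\le e_0$ for small $\rho$. ∎

**Corollary 1**

For a fixed run of schedule (a) in Theorem 2, and $\zeta\to0$, the error is at most $\zeta$ after

$$\frac{\log\log(1/\zeta)}{\log\tau}+O(1)$$

gradients and $O(\log(1/\zeta))$ updates in total.

**Proof**

Take the first $k$ with $2\delta_k\le\zeta$. Then $\tau^k=O(\log(1/\zeta))$, and $\sum_{j\le k}J_j=O(\tau^k)$. ∎

For the global method, take any sequence $w_\nu\to x^*$. If $f$ is uniformly convex, steepest descent with the Armijo rule provides one from any starting point.

For $\nu=0,1,\dots$, stop if $g(w_\nu)=0$. Otherwise, if $\|g(w_\nu)\|<1$, run schedule (a) from $w_\nu$. Abandon the run and pass to $\nu+1$ as soon as the test

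$$\|z_{k+1}-z_k\|\le\tfrac12\eta\delta_k\tag{12}$$

fails for some $k\ge1$.

**Theorem 3**

Let $f$ be twice continuously differentiable, with $\mu_1I\preceq\nabla^2f\preceq\mu_2I$ for some $\mu_1,\mu_2>0$. Let Assumptions I and II hold at its minimizer. Unless the method stops at $x^*$, it reaches, after finitely many evaluations, a run that is never abandoned. In this run $x_k\to x^*$ and $e_{k+1}=O(e_k^\tau)$. If $\beta_0$ is large enough that its box contains $A^*$, then also $L_k\to L^*$.

**Proof**

By (8), every run started near enough to $x^*$ passes (12) for all $k$. So there is a first run that is never abandoned.

In that run, $z_k$ converges to some $z$ by (12). Since $\delta_{k+1}/\delta_k\to0$, we have $\|z_k-z\|\le\eta\delta_k$ for large $k$, and $x_k\to z$. The matrices $B_k$ are bounded, so $g(x_k)=B_k(x_k-z_{k+1})\to0$. Hence $z=x^*$.

It follows that (9) holds for large indices, which gives the order. The derivation of (5) and (10) is then valid for large $k$. If $A^*\in\mathcal K$, (7) gives $A_k\to A^*$. ∎

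Theorem 1(ii) limits the recovery of the whole factor. The next result shows that fast convergence is possible without recovering all of it. It combines the update with ordinary block elimination.

**Theorem 4**

Let Assumption I hold, and split the indices into $q$ consecutive blocks. Suppose that the $j$-th diagonal block $L^*_{jj}$ of $L^*$ has a known pattern $P_j$ with $m(P_j)\le m$. Suppose also that a fixed $\beta$ is known whose boxes contain the parameters of these blocks. The other entries of $L^*$ are arbitrary.

Then there is an iteration $x\mapsto x^+$, using at most $(m+1)(2^q-1)$ gradients, such that near $x^*$

$$\|x^+-x^*\|\le c\,\|x-x^*\|^{1+p}.$$

**Proof**

Let $x\ne x^*$ and $\rho=\|g(x)\|$, which is comparable to $\|x-x^*\|$. By (4), for $v\neq0$,

$$\frac{\|v\|}{\rho}\Big(g\big(x+\rho v/\|v\|\big)-g(x)\Big)=Hv+O(\rho^p\|v\|).$$

Call this a *product*. It costs one gradient. Padding $v$ with zeros gives products with submatrices of $H$.

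Let $H_j$ be the leading submatrix on the first $j$ blocks. Put $\Sigma_1=H_1$, and for $j\ge2$ write

$$H_j=\begin{pmatrix}H_{j-1}&M_j^T\\M_j&G_j\end{pmatrix},\qquad\Sigma_j=G_j-M_jH_{j-1}^{-1}M_j^T.$$

Then $\Sigma_j=L^*_{jj}L^{*T}_{jj}$. By induction on $j$, we construct:

* a factored matrix $\hat\Sigma_j=\Sigma_j+O(\rho^p)$, using at most $m2^{j-1}$ further products;
* a procedure $Q_j$ with $Q_j(b)=H_j^{-1}b+O(\rho^p\|b\|)$, using at most $2^j-2$ products per call.

For $j=1$, one product approximates $\Sigma_1u$. For $j\ge2$, one product approximates both $M_j^Tu$ and $G_ju$. A call of $Q_{j-1}$ and one more product then give $\Sigma_ju+O(\rho^p\|u\|)$. In both cases the cost is at most $2^{j-1}$ products.

Do this for the at most $m$ columns of the matrix $S=DV$ belonging to $P_j$, and apply $\lceil p\log_2(1/\rho)\rceil$ updates. By (7), with $\Sigma_j$ in place of $H$, the result is the required $\hat\Sigma_j$.

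Put $Q_1(b)=\hat\Sigma_1^{-1}b$. For $j\ge2$ and $b=(b',b'')$, put

$$v=\hat\Sigma_j^{-1}\big(b''-M_jQ_{j-1}(b')\big),\qquad Q_j(b)=\big(Q_{j-1}(b'-M_j^Tv),\ v\big),$$

where $M_j$ and $M_j^T$ are applied by products. This costs at most $2(2^{j-1}-2)+2=2^j-2$ products. With exact operations, these formulas give $H_j^{-1}b$. Each operation has an error $O(\rho^p)$ times the norm of its input, and all inputs are $O(\|b\|)$. This completes the induction.

Now set $x^+=x-Q_q(g(x))$. Then $x^+=x-H^{-1}g(x)+O(\rho^{1+p})$, and (4) gives the estimate. The number of gradients is at most $1+m(2^q-1)+(2^q-2)=(m+1)(2^q-1)$. ∎

## NUMERICAL RESULTS

No experiments are reported. Table 1 evaluates the proved orders for $p=1$ and $m=m(P)$. Its third column is the number of probes required when only the zeros of $H$ are used, for generic $L^*$.

**Table 1**

| Pattern of the factor | $m(P)$ | Probes using zeros of $H$ | $\tau$ | Gradients to double the digits |
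|---|---|---|---|---|
| Diagonal and first column | 2 | $n$ | 1.4656 | 1.81 |
| The same with the subdiagonal, $n\ge3$ | 3 | $n$ | 1.3803 | 2.15 |
| Any planar graph | $\le4$ | up to $n$ | $\ge1.3247$ | $\le2.47$ |
| Full, $n=1000$ | 1000 | 1000 | 1.0053 | 132 |

The exact values of $m(P)$ follow from Lemma 1 and the fact that $m(P)$ is at least the size of any clique. Indeed, with fewer columns some $w\neq0$ supported on the clique has $w^TV=0$, and then $ww^TV=0$.

For the planar case, $Z\mapsto ZV$ is, up to scaling, the adjoint of the derivative of $V\mapsto(VV^T)|_P$. Hence $m(P)$ is the rank of the graph in the sense of Gross and Sullivant (2018). They show in the proof of their Corollary 3.11 that planar graphs have rank at most 4.

Lemma 1 also gives $m(P)\le w$ if every row of $P$, or every column, has at most $w$ positions. Such factors arise for $f=\sum_jF_j^2$, where $F_j$ is smooth and depends only on the $x_i$ with $(i,j)\in P$. If $F_j(x^*)=0$ and $\partial F_j(x^*)/\partial x_j\neq0$ for all $j$, then column $j$ of $L^*$ is $\pm\sqrt2\,\nabla F_j(x^*)$.

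For Theorem 4, take $p=1$ and two equal blocks, with $L_{11}^*$ and $L_{22}^*$ diagonal. The factor has more than $n^2/4$ free entries, yet six gradients per step give quadratic convergence for every even $n$.

## CONCLUSION

Under Assumptions I and II, the update (3) keeps symmetry, positive definiteness and any prescribed pattern. It replaces a conditional superlinear rate by an explicit Q-order, together with convergence of the factors. For factors of bounded degeneracy this order stays away from one as $n$ grows, even if the Hessian has no zero entry.

The constants and the local neighbourhood do depend on $n$, and our bounds for them deteriorate exponentially with the number of levels $h$. No claim is made about floating-point stability. The number $m(P)$ is optimal for recovering the factor from fixed products, but we do not claim that $\tau$ is the best order among all gradient methods.

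## REFERENCES

Chow, E. and Patel, A. 2015. *Fine-grained parallel incomplete LU factorization*. SIAM J. Sci. Comput., 37: C169–C193.

Dennis, J. E. and Marwil, E. S. 1982. *Direct secant updates of matrix factorizations*. Math. Comp., 38: 459–474.

Gross, E. and Sullivant, S. 2018. *The maximum likelihood threshold of a graph*. Bernoulli, 24: 386–407. Numbering as in arXiv:1404.6989.

Hart, W. E. 1990. *Quasi-Newton methods for sparse nonlinear systems*. Memorandum CSM-151, University of Essex.

Johnson, G. W. and Austria, N. H. 1983. *A quasi-Newton method employing direct secant updates of matrix factorizations*. SIAM J. Numer. Anal., 20: 315–325.

Kumada, J., Marumo, N. and Takeda, A. 2027. *Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence*. arXiv:2612.45875.

Li, G. 1993. *Successive element correction algorithms for sparse unconstrained optimization*. J. Optim. Theory Appl., 77: 523–543.

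Mahmood, S. S. *The Cholesky update for unconstrained optimization*. Almustansiriya University.

Musco, C. and Ramesh, I. 2026. *Nearly instance optimal sparse matrix approximation from matrix-vector products*. arXiv:2606.12179.

Ortega, J. M. and Rheinboldt, W. C. 1970. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York.

Polak, E. 1974. *A modified secant method for unconstrained minimization*. Math. Programming, 6: 264–280.

Powell, M. J. D. and Toint, Ph. L. 1979. *On the estimation of sparse Hessian matrices*. SIAM J. Numer. Anal., 16: 1060–1074.

Schäfer, F. and Owhadi, H. 2024. *Sparse recovery of elliptic solvers from matrix-vector products*. SIAM J. Sci. Comput., 46. arXiv:2110.05351.
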